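# Implicit Lagrangian for Random Affine Generalized Complementarity Problems: Typical Bases and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine generalized complementarity problem is uniquely solvable for all constant terms exactly when its $2^n$ basis matrices have determinants of one nonzero sign. We show that, for sign-invariant random data, it suffices to examine a *typical* basis. Suppose that the matrices are bounded, the constant terms are centered nondegenerate Gaussian vectors, and a random basis is positively oriented and well conditioned except with exponentially small probability. Then, with overwhelming probability, the solution is unique, and $O(\log(1/\varepsilon))$ gradient steps on implicit Lagrangians find it within $\varepsilon\sqrt n$. No monotonicity or $P$-property is assumed. For independent, orthogonally invariant, uniformly positive definite symmetric Jacobians we obtain an explicit sharp threshold in terms of the two spectra. Below it these conclusions hold, and the implicit Lagrangian is at least $cn$ at every other stationary point. Above it there is not even an approximate solution of norm $O(\sqrt n)$.

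## 1 Introduction

Given mappings $E,F:R^n\to R^n$, the generalized complementarity problem asks for $x\in R^n$ with

$$[\text{GNCP}]\qquad E(x)\ge0,\quad F(x)\ge0,\quad E(x)^TF(x)=0 .$$

Yamashita and Fukushima [27] extended to it the implicit Lagrangian of Mangasarian and Solodov [20],

$$M_\alpha=E^TF+\frac1{2\alpha}\Big(\|(E-\alpha F)_+\|^2-\|E\|^2+\|(F-\alpha E)_+\|^2-\|F\|^2\Big),$$

where $\alpha>1$ is fixed. They asked when a search for stationary points of $M_\alpha$ solves GNCP. We study this question for

$$E(x)=Ax+a,\qquad F(x)=Bx+b .$$

According to Corollary 2.3 of [27], all stationary points are solutions if both Jacobians are symmetric positive definite. This is not correct, because the product of two such matrices has positive eigenvalues but need not be positive definite. For example, let

$$E(x)=\begin{bmatrix}x_1-2x_2-1\\-2x_1+5x_2\end{bmatrix},\qquad F(x)=\begin{bmatrix}x_1-x_2\\-x_1+2x_2-1\end{bmatrix}.$$

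Then $\nabla M_\alpha(0)=0$, while $E_1+F_2=-2$ rules out any solution.

The valid stationary point theorems use monotonicity, $P$-type properties, or a regularity condition at the point in question [10, 16, 17, 27]. Convergence rates for related gap functions without monotonicity are derived in [18, 28] from conditions of error bound type. Unique solvability for all $(a,b)$ is equivalent to the $P$-property: all matrices formed by taking each row from either $A$ or $B$ have determinants of one nonzero sign [23, 24]. We call these $2^n$ matrices the *bases*.

Our aim is to replace "all bases" by "most bases". Section 2 does so for solvability and uniqueness, for an arbitrary pair with nonsingular bases and most choices of signs (Theorem 2.1). It then does so for the minimization of $M_\alpha$, for sign-invariant data with Gaussian constant terms (Theorem 2.2). For fixed accuracy the resulting cost is $O(n^2)$, the size of the input.

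Section 3 applies this theory to two symmetric positive definite Jacobians in independent random positions. For a probability measure $\nu$ with compact support in $(0,\infty)$, define $\omega>0$, $m$ and $\tau(\nu)$ by

$$\int\frac{\lambda-\omega}{\lambda+\omega}\,d\nu=0,\qquad m=\int\Big(\frac{\lambda-\omega}{\lambda+\omega}\Big)^2d\nu,\qquad \tau(\nu)=\frac{2m}{1-m}.\tag{1}$$

If $\nu_A,\nu_B$ are the limiting spectra and the constant terms are Gaussian, the threshold for the existence of a solution of norm $O(\sqrt n)$ is

$$\tau(\nu_A)\,\tau(\nu_B)=1,$$

and the implicit Lagrangian finds the solution throughout the region below it (Theorem 3.1). Gradients of two independent Gaussian least squares functions lie in this region for every common limiting aspect ratio greater than one.

Averaging over sign changes comes from the probabilistic analysis of pivoting methods [1, 25]. Todd [25] bounds the expected number of pivots, but for a general complementarity problem the method may stop without a solution. Adding the constraints gradually is also a classical device [25, 26]. The rigorous analyses of random linear complementarity problems in [2, 6, 12] concern one matrix in the positive definite regime. Thresholds beyond that regime were predicted for Gaussian matrices by methods of statistical physics [5].

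For $J\subset\{1,\dots,n\}$, the basis $G_J$ has its $i$th row from $A$ if $i\in J$ and from $B$ otherwise, and $H_J$ is formed by the opposite choice. The vectors $g_J,h_J$ are formed likewise from $a,b$. If $G_J$ is nonsingular, we put

$$x_J=-G_J^{-1}g_J,\qquad w_J=H_Jx_J+h_J .$$

Let $r(x)=\min(E(x),F(x))$ and $w(x)=\max(E(x),F(x))$ componentwise, so that GNCP reads $r(x)=0$. The set $J$ is *active* at $x$ if $G_Jx+g_J=r(x)$. We write $\|\cdot\|_F$ for the Frobenius norm, $\mathbf E$ for expectation, and $\mathbf J$ for a uniformly random index set independent of everything else. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2 Main Results

For $s\in\{\pm1\}^n$ and $S=\mathrm{diag}(s)$, let GNCP$(s)$ be the problem for the mappings $SE$ and $SF$. If all bases are nonsingular, its solutions are the points $x_J$ with $Sw_J\ge0$. We call $(a,b)$ *nondegenerate* if no $w_J$ has a zero entry. Put

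$$\iota_k=\Pr\big(\det G_{\mathbf J}\cdot\det G_{\mathbf J\triangle\{k\}}<0\big),\qquad \iota=\sum_{k=1}^n\iota_k .$$

If a fraction $\epsilon$ of the bases have negative determinant, then $\iota\le2n\epsilon$. The $P$-property is the case $\iota=0$.

**Theorem 2.1** *Let $A,B$ be fixed matrices whose bases are all nonsingular.*

*(a) For all but a fraction $\iota$ of the vectors $s$, GNCP$(s)$ is solvable for every $(a,b)$.*

*(b) For each nondegenerate $(a,b)$, GNCP$(s)$ has exactly one solution for all but a fraction $2\iota$ of the vectors $s$.*

*(c) For each $k$ there is a nondegenerate $(a,b)$ such that GNCP$(s)$ has no solution for at least a fraction $\iota_k/2$ of the vectors $s$.*

**Proof.** By Cramer's rule,

$$(H_JG_J^{-1})_{kk}=\det G_{J\triangle\{k\}}/\det G_J .\tag{2}$$

(a) Choose $s$ and $J$ independently and uniformly. Define $\Phi^k:R^n\to R^n$, $0\le k\le n$, as follows. For $i>k$ its $i$th component is $(G_Jx)_i$. For $i\le k$ it is the minimum of $(Ax)_i$ and $(Bx)_i$ if $s_i=1$, and their maximum if $s_i=-1$.

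Each $\Phi^k$ is positively homogeneous and vanishes only at $0$. It therefore has a Brouwer degree, and $\deg\Phi^0=\pm1$. The solutions of GNCP$(s)$ are the zeros of a continuous map at bounded distance from $\Phi^n$, so they exist whenever $\deg\Phi^n\ne0$. It suffices to prove

$$\Pr(\deg\Phi^{k-1}\ne\deg\Phi^k)\le\iota_k .\tag{3}$$

A small perturbation of $A,B$ changes neither the degrees nor $\iota_k$. We may thus assume that any $n$ of their $2n$ rows are linearly independent.

If the two degrees differ, a convex combination of $\Phi^{k-1}$ and $\Phi^k$ vanishes at some $x\ne0$. Then some $J'$ agreeing with $J$ on $\{k,\dots,n\}$ satisfies

$$(G_{J'}x)_i=0\quad(i\ne k),\qquad s_i(H_{J'}x)_i>0\quad(i<k).$$

The $k$th equation forces $s_k(G_{J'}x)_k>0>s_k(H_{J'}x)_k$. By (2), the determinants of $G_{J'}$ and $G_{J'\triangle\{k\}}$ have opposite signs. Moreover, $J'$ and $s_k$ determine $x$ up to a positive factor, and hence determine $s_1,\dots,s_{k-1}$. Each of the $2^{k-1}$ candidates $J'$ thus occurs with probability at most $2^{-(k-1)}$, and only if these signs are opposite. Averaging over $J$ gives (3).

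(b) Each $x_J$ solves GNCP$(s)$ for exactly one $s$. The number $Z$ of solutions therefore satisfies $1\ge\mathbf EZ\ge\Pr(Z\ge1)+\Pr(Z\ge2)$, that is,

$$\Pr(Z\ge2)\le\Pr(Z=0).\tag{4}$$

Now apply (a).

(c) Take a nondegenerate $(a,b)$ close to $(e_k,0)$. If $k\notin J$, then $(w_J)_k$ is close to $1$. If $k\in J$, it is close to the negative of (2). So only $(1-\iota_k)2^{n-1}$ sets $J$ have $(w_J)_k<0$, whereas $2^{n-1}$ vectors $s$ have $s_k=-1$. □

We turn to $M_\alpha$. The inequalities (5) below are due to Luo, Mangasarian, Ren and Solodov [19]. Let $\mathcal I(x)=\{i: w_i(x)\le\alpha|r_i(x)|\}$. This set contains every $i$ with $E_i(x)=F_i(x)$, and $|w_i|\le\alpha|r_i|$ on it.

**Lemma 2.1** *We have*

$$(1-1/\alpha)\|r(x)\|^2\le M_\alpha(x)\le(\alpha-1)\|r(x)\|^2 .\tag{5}$$

*Moreover, $\nabla M_\alpha(x)=(DA+(I-D)B)^Tz$, where $\|z\|\ge(1-1/\alpha)\|r(x)\|$ and $D$ is diagonal with entries $d_i\in[0,1]$. For $i\notin\mathcal I(x)$, $d_i=1$ if $E_i(x)<F_i(x)$ and $d_i=0$ otherwise.*

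**Proof.** Write $M_\alpha=\sum_i\psi(E_i,F_i)$. By symmetry, it suffices to consider $\psi(u,v)$ with $u\le v$.

Case 1: $v\ge\alpha u$ and $u\le\alpha v$. This includes $v>\alpha|u|$. Here $\psi=(\alpha^2-1)u^2/(2\alpha)$.

Case 2: $v<\alpha u$. Then $u>0$, $2\alpha\psi=2\alpha uv-u^2-v^2$, and $\nabla\psi=(v-u/\alpha,\;u-v/\alpha)\ge0$.

Case 3: $u>\alpha v$. Then $v<0$, $2\psi=\alpha(u^2+v^2)-2uv$, and $\nabla\psi=(\alpha u-v,\;\alpha v-u)\le0$.

The two partial derivatives never have opposite signs, and their sum has absolute value at least $(1-1/\alpha)|u|$. Taking this sum as $z_i$ gives the gradient formula. In Cases 2 and 3, $\psi$ is monotone in $v$. It runs from $(1-1/\alpha)u^2$ and $(\alpha-1)u^2$, respectively, to the value in Case 1. This gives (5). □

From now on $(A,B,a,b)$ is random, one problem being given for each $n$. We use the following conditions, where $L\ge1$ and $\mu>0$ are constants.

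**(H1)** For each sign matrix $S$, the *sign change* $(A,B,a,b)\mapsto(SAS,SBS,Sa,Sb)$ preserves the distribution.

**(H2)** $\|A\|+\|B\|\le L$. Given $(A,B)$, the vector $(a,b)$ is centered Gaussian with covariance between $L^{-2}I$ and $L^2I$.

**(H3)** $\mathbf J$ is good w.o.p., where $J$ is called *good* if $\det G_J>0$ and $\sigma_{\min}(G_J)\ge\mu$.

**(H4)** For each $\delta>0$ there is $t>0$ such that w.o.p. all $J$ are $(\delta,t)$-tame. Here $J$ is *$(\delta,t)$-tame* if $G_J$ has at most $\delta n$ singular values below $t$.

Conditions (H1) and (H2) hold for any bounded deterministic pair subjected to a random sign change, with independent standard Gaussian $a,b$.

Our method imposes the complementarity conditions in stages. Draw an independent uniform index set $J_0$. The *$\ell$th truncation* of the problem is obtained by replacing the $i$th rows of both $A$ and $B$, for all $i>\ell$, by the $i$th row of $G_{J_0}$. The vectors $a,b$ are left unchanged. The $n$th truncation is the original problem. The gradients of the implicit Lagrangians of all truncations have a common Lipschitz constant $\Lambda=\Lambda(\alpha,L)$.

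**Algorithm.** Fix integers $p,q$, put $\ell_j=\lfloor jn/q\rfloor$, and start from $x=0$. For $j=0,\dots,q-1$, take $p$ gradient steps of size $1/\Lambda$ on the implicit Lagrangian of the $\ell_j$th truncation. Then continue with steps of the same size on $M_\alpha$.

**Theorem 2.2** *Assume (H1)–(H3). There are constants $p,q,C$ such that w.o.p. the following hold.*

*(a) GNCP has exactly one solution $x^*$, and $\|x^*\|\le C\sqrt n$.*

*(b) For every $\varepsilon\in(0,1)$, the algorithm reaches $\|x-x^*\|\le\varepsilon\sqrt n$ within $C\log(2/\varepsilon)$ steps.*

*If (H4) also holds, there is $c>0$ such that w.o.p.:*

*(c) Every $x\in R^n$ with $M_\alpha(x)\le cn$ satisfies $\|\nabla M_\alpha(x)\|^2\ge cM_\alpha(x)$ and $\|x-x^*\|^2\le CM_\alpha(x)$. In particular, $M_\alpha>cn$ at every stationary point other than $x^*$.*

The next three lemmas assume (H1) and (H2) for the original data. They apply to any one truncation, with constants independent of $\ell$, and $G_J,r,M_\alpha$, etc. then refer to that truncation. Sign changes act on the original data, fix $J_0$, and commute with truncation. Condition (H3) passes to truncations, since the distribution of $G_{\mathbf J}$ does not depend on $\ell$.

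Let $\mathcal F$ be the $\sigma$-field generated by $J_0$ and the original $A,B$. Given $\mathcal F$ and $g_J$, the vector $h_J$ is Gaussian with covariance at least $L^{-2}I$. A random family $\mathcal B$ of index sets is *invariant* if sign changes leave it unchanged and the event $J\in\mathcal B$ is determined by $\mathcal F$ and $g_J$.

**Lemma 2.2** *If $\mathcal B$ is invariant, the expected number of solutions with an active set in $\mathcal B$ is at most $\Pr(\mathbf J\in\mathcal B)$.*

**Proof.** Almost surely, $g_J$ lies outside the range of $G_J$ when $G_J$ is singular, and $w_J$ has no zero entry otherwise. So a solution with active set $J$ equals $x_J$ and has $w_J>0$. A sign change replaces $w_J$ by $Sw_J$. Hence $\Pr(J\in\mathcal B,\ w_J>0)\le2^{-n}\Pr(J\in\mathcal B)$. Sum over $J$. □

The main step is to extend this observation to approximate solutions. Let $\mathrm{ent}(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, so that $\sum_{j\le\delta n}\binom nj\le e^{\mathrm{ent}(\delta)n}$ for $\delta<1/2$.

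**Lemma 2.3** *Let $\mathcal B$ be invariant with $\Pr(\mathbf J\in\mathcal B)\le Ce^{-\gamma n}$, and let $\delta\in(0,1/2)$ satisfy $\mathrm{ent}(\delta)\le\gamma/4$. For every $t>0$ there is $\rho>0$ such that w.o.p. no $(\delta,t)$-tame member of $\mathcal B$ is active at a point with $\|r(x)\|\le\rho\sqrt n$.*

**Proof.** Let $V_J$ be spanned by the right singular vectors of $G_J$ with singular values below $t$. Let $G_J^\dagger$ be the pseudoinverse of $G_J$ after these singular values are set to zero. Then $\|G_J^\dagger\|\le1/t$, and $G_J^\dagger G_J$ is the projection onto $V_J^\perp$. Define the affine space

$$W_J=H_J(V_J-G_J^\dagger g_J)+h_J .$$

Let $\Omega_J$ be the event that $J$ is a tame member of $\mathcal B$ and $W_J$ contains a vector with at most $\delta n$ nonpositive entries.

A sign change replaces $W_J$ by $SW_J$ and preserves tameness. If $J$ is tame, then $\dim W_J\le\delta n$. The coordinate hyperplanes not containing $W_J$ cut it into at most $e^{\mathrm{ent}(\delta)n}$ relatively open cells, whose union is dense. If $SW_J$ contains a vector as above, then $s$ agrees with the sign pattern of some cell in all but $\delta n$ places. This leaves at most $e^{2\,\mathrm{ent}(\delta)n}\le e^{\gamma n/2}$ vectors $s$. Averaging over sign changes yields

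$$\sum_J\Pr(\Omega_J)\le e^{\gamma n/2}\Pr(\mathbf J\in\mathcal B)\le Ce^{-\gamma n/2}.$$

Let $\Omega'_J$ be the same event with $h_J$ replaced by $h_J+\eta\mathbf 1$, where $\mathbf 1$ is the vector of ones. Condition on $\mathcal F$ and $g_J$. Under the shifted Gaussian law, its log-likelihood ratio to the unshifted law is $N(v/2,v)$ with $v\le L^2\eta^2n$. For a small constant $\eta>0$, this exceeds $\gamma n/4$ with probability at most $4^{-n}$. Therefore

$$\Pr(\Omega_J')\le e^{\gamma n/4}\Pr(\Omega_J)+4^{-n},$$

and w.o.p. no $\Omega'_J$ occurs.

Now let a tame $J\in\mathcal B$ be active at $x$, where $\|r(x)\|\le\rho\sqrt n$. The vector $w'=H_J(x-G_J^\dagger r(x))+h_J$ lies in $W_J$ and is within $L\rho\sqrt n/t$ of $w(x)$. Since $w(x)\ge r(x)$, the negative part of $w'$ has norm at most $(1+L/t)\rho\sqrt n$. If $(1+L/t)\rho\le\eta\sqrt\delta$, then $w'+\eta\mathbf 1$ has at most $\delta n$ nonpositive entries, so $\Omega'_J$ occurs. □

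**Lemma 2.4** *Assume (H3) as well. There is $\delta>0$ such that, for every $t>0$ and all sufficiently small constants $\rho>0$, the following holds w.o.p. If $\|r(x)\|\le\rho\sqrt n$ and some $(\delta,t)$-tame set is active at $x$, then all sets active at $x$ are good, and*

$$\|\nabla M_\alpha(x)\|^2\ge\mu^2\alpha^{-2}(\alpha-1)M_\alpha(x).\tag{6}$$

**Proof.** Let (H3) fail with probability at most $Ce^{-\gamma n}$, and choose $\delta<1/2$ with $\mathrm{ent}(\delta)\le\gamma/8$. Let $\mathcal B$ consist of the sets within Hamming distance $\delta n$ of a set that is not good. It is invariant, and $\Pr(\mathbf J\in\mathcal B)\le Ce^{-\gamma n/2}$. By Lemma 2.3 we may assume that the tame active set $J$ lies outside $\mathcal B$.

In particular $J$ is good, so $\|w(x)-w_J\|\le L\rho\sqrt n/\mu$. Hence

$$\|(w_J)_{\mathcal I(x)}\|\le(\alpha+L/\mu)\rho\sqrt n .\tag{7}$$

Put $k=\lceil\delta n\rceil$. Given $\mathcal F$ and $g_J$, any $k$ prescribed entries of $w_J$ have joint density at most $(L/\sqrt{2\pi})^k$. Their norm is thus at most $\epsilon\sqrt k$ with probability at most $(\sqrt e\,L\epsilon)^k$. For $\epsilon=(\alpha+L/\mu)\rho/\sqrt\delta$ and small $\rho$, this is below $8^{-n}$. There are at most $4^n$ choices of $J$ and the entries. So w.o.p. (7) implies $|\mathcal I(x)|<\delta n$, simultaneously for all $x$ and $J$.

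Consequently, all $J'$ with $J'\triangle J\subset\mathcal I(x)$ are good. These include all sets active at $x$.

Let $G=DA+(I-D)B$ be as in Lemma 2.1. The determinant and the adjugate are affine in each row. Hence

$$\det G=\sum\pi_{J'}\det G_{J'},\qquad \mathrm{adj}\,G=\sum\pi_{J'}\,\mathrm{adj}\,G_{J'}$$

with the same probability weights $\pi_{J'}$ on these sets. It follows, as in the theory of interval matrices [22], that $G^{-1}$ is a convex combination of the $G_{J'}^{-1}$. Thus $\sigma_{\min}(G)\ge\mu$, and Lemma 2.1 gives (6). □

**Proof of Theorem 2.2.** Take $\delta$ and $\rho$ from Lemma 2.4 with $t=\mu$, so that good sets are tame. We work on the event that the lemma holds for the $q+1$ truncations used, with $q$ chosen below.

*One stage.* Call $x$ a *valid start* for a truncation if $M_\alpha(x)\le(1-1/\alpha)\rho^2n$ and some tame set is active at $x$. Consider, within $\{\|r\|\le\rho\sqrt n\}$, the points having a good active set. They form a closed set. This set is also relatively open, because all sets active at such a point are good, and nearby points have no new active sets.

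The polygonal path of gradient descent from a valid start stays in the initial sublevel set. By (5) and connectedness, all its points have good active sets and satisfy (6). Since a step lowers $M_\alpha$ by at least $\|\nabla M_\alpha\|^2/(2\Lambda)$, the values decrease by a constant factor at each step. The step lengths are at most $\sqrt{2M_\alpha/\Lambda}$. So the iterates converge to a solution $\bar x$ of the truncation, with a good active set, and each iterate satisfies

$$\|x-\bar x\|^2\le CM_\alpha(x).\tag{8}$$

For $\ell=0$, both matrices equal $G_{J_0}$, and $J_0$ is good w.o.p. Then (6) holds everywhere by Lemma 2.1. Also $M_\alpha(0)\le Cn$ w.o.p. The same conclusions thus hold in the first stage, starting from $0$.

*Passing to the next stage.* Let $\Delta=\{\ell_j+1,\dots,\ell_{j+1}\}$, so that $|\Delta|\le2n/q$ for $n\ge q$. Let $J$ be good for the $\ell_j$th truncation. Given $\mathcal F$, the vector $((A-B)x_J)_\Delta$, with the original $A,B$, is centered Gaussian with covariance at most $(L^2/\mu)^2I$. Its norm exceeds $2L^2\mu^{-1}\sqrt{n/q}$ with probability at most $e^{-cn/q}$. The good sets for which this happens form an invariant family. By Lemma 2.2, w.o.p.

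$$\|((A-B)\bar x)_\Delta\|\le2L^2\mu^{-1}\sqrt{n/q}.$$

Choose $q$ with $2/q\le\delta$ and $2L^2\mu^{-1}q^{-1/2}\le\rho/(2\sqrt\alpha)$. Let $r$ and $r'$ be the residuals of the $\ell_j$th and $\ell_{j+1}$th truncations. Then

$$\|r'(x)\|\le\|r(x)\|+\|((A-B)x)_\Delta\|\le\|r(x)\|+L\|x-\bar x\|+\tfrac12\rho\sqrt{n/\alpha}.$$

By (5) and (8), this is at most $\rho\sqrt{n/\alpha}$ after a constant number $p$ of steps. The new implicit Lagrangian is then at most $(1-1/\alpha)\rho^2n$.

Moreover, some active basis of the new truncation at $x$ differs from a good basis of the old one only in the rows in $\Delta$. It therefore has at most $\delta n$ singular values below $\mu$. So $x$ is a valid start for the next stage.

*Conclusion.* By induction, the algorithm converges w.o.p. to a solution $x^*$ at the rate in (b), along a path of length $O(\sqrt n)$. Lemma 2.2 for the family of all sets gives $\mathbf EZ\le1$. Hence (4) holds, and the solution is unique w.o.p.

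For (c), apply Lemma 2.4 to the original problem with the $t$ supplied by (H4). Then (6) holds on a whole sublevel set $\{M_\alpha\le cn\}$. Gradient descent from any point of it converges to a solution and satisfies (8). That solution must be $x^*$. □

## 3 GNCP with Symmetric Positive Definite Jacobians

Let $A,B$ be independent symmetric random matrices whose distributions are invariant under orthogonal conjugation. We assume that their eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. We also assume that their empirical spectral distributions converge to $\nu_A,\nu_B$, in the sense that each weak neighborhood of the limit contains them w.o.p. Convergent deterministic spectra are allowed.

Finally, $(a,b)$ is such that (H1) and (H2) hold. For instance, it may be an independent standard Gaussian vector. Recall $\tau$ from (1).

**Theorem 3.1** *Under these assumptions the following hold.*

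*(a) If $\tau(\nu_A)\tau(\nu_B)<1$, all three conclusions of Theorem 2.2 hold. Moreover, w.o.p. the pair $(A,B)$ is such that GNCP is solvable for every choice of the constant terms.*

*(b) If $\tau(\nu_A)\tau(\nu_B)>1$, then for each $R>0$ there is $c>0$ such that w.o.p. $M_\alpha(x)\ge cn$ whenever $\|x\|\le R\sqrt n$.*

Given the spectra, $A$ and $B$ are conjugates of diagonal matrices by independent Haar elements $U,V$ of $SO(n)$. We shall use concentration of measure [21]: if $f(U,V)$ is $K$-Lipschitz in the Frobenius norm, then

$$\mathbf Ee^{f-\mathbf Ef}\le e^{CK^2/n},\qquad\Pr(|f-\mathbf Ef|>u)\le2e^{-cnu^2/K^2}.\tag{9}$$

Let $k=|J|$, and let the block indices $1,2$ refer to $J$ and its complement. Put

$$T_1=A_{11}^{-1}A_{12},\qquad T_2=B_{22}^{-1}B_{21},\qquad T=T_1T_2 .$$

These matrices are uniformly bounded, and

$$G_J=\begin{bmatrix}A_{11}&0\\0&B_{22}\end{bmatrix}\begin{bmatrix}I&T_1\\0&I\end{bmatrix}\begin{bmatrix}I-T&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\T_2&I\end{bmatrix}.\tag{10}$$

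Thus $\det G_J$ has the sign of $\det(I-T)$. The singular values of $G_J$ and of $\mathrm{diag}(I-T,I)$ agree up to constant factors. Conjugating $A$ by $\mathrm{diag}(O,I)$ shows that $T$ has the same distribution as $OT$, where $O$ is an independent Haar element of $O(k)$.

Call a sequence of deterministic spectra and sizes $k$ *admissible* if $n\to\infty$, $k/n\to1/2$, and the spectral distributions converge to $\nu_A,\nu_B$.

**Lemma 3.1** *Along every admissible sequence, $n^{-1}\log\det A_{11}$ converges in probability to a number depending only on $\nu_A$. Moreover, $\|T\|_F^2/k\to\tau(\nu_A)\tau(\nu_B)$ in mean and in probability.*

**Proof.** Let

$$\varphi_n(s,t)=n^{-1}\mathbf E\log\det(A+sI+tA^2)_{11}.$$

By the logarithmic series, these functions are holomorphic and uniformly bounded on a fixed complex neighborhood of $(0,0)$. Since $(A^2)_{11}=A_{11}^2+A_{12}A_{21}$,

$$-\partial_s\partial_t\varphi_n(0,0)=n^{-1}\mathbf E\,\mathrm{tr}\big(A_{11}^{-2}(A^2)_{11}\big)=n^{-1}\big(k+\mathbf E\|T_1\|_F^2\big).\tag{11}$$

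Let $s,t$ be small and real, and put $\lambda_i'=\lambda_i+s+t\lambda_i^2$, where the $\lambda_i$ are the eigenvalues of $A$. The log-determinant is $O(\sqrt n)$-Lipschitz in $U$. By (9), $\mathbf E\log\det$ and $\log\mathbf E\det$ differ by $O(1)$. All principal minors of order $k$ have the same distribution, so $\mathbf E\det=e_k(\lambda')/\binom nk$, where $e_k$ now denotes the elementary symmetric polynomial.

The quotient $e_k(\lambda')\omega^{n-k}/\prod_i(\lambda_i'+\omega)$ is the probability of $k$ successes in independent trials with success probabilities $\lambda_i'/(\lambda_i'+\omega)$. It is at most $1$ for every $\omega>0$. It is at least $1/(n+1)$ when $\omega$ makes the mean equal to $k$, since an integer mean is a mode [8]. Therefore

$$\varphi_n(s,t)\to\min_{\omega>0}\Psi(s,t,\omega)-\log2,\qquad\Psi=\int\log(\lambda+s+t\lambda^2+\omega)\,d\nu_A-\tfrac12\log\omega .$$

Together with (9), this proves the first assertion. By Vitali's theorem, the derivatives at the origin converge as well.

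At $s=t=0$, the minimizer is the $\omega$ of (1). Both $\int\lambda^2(\lambda+\omega)^{-2}d\nu_A$ and $\int\omega^2(\lambda+\omega)^{-2}d\nu_A$ equal $\beta=(1+m)/4$. Hence

$$\Psi_{st}=\Psi_{t\omega}=-\beta,\qquad\Psi_{s\omega}=-\beta/\omega^2,\qquad\Psi_{\omega\omega}=(\tfrac12-\beta)/\omega^2>0 .$$

The limit of (11) is thus

$$-\Psi_{st}+\frac{\Psi_{s\omega}\Psi_{t\omega}}{\Psi_{\omega\omega}}=\frac{\beta}{1-2\beta}=\frac{1+\tau(\nu_A)}2 .$$

So $\mathbf E\|T_1\|_F^2/n\to\tau(\nu_A)/2$, and likewise $\mathbf E\|T_2\|_F^2/n\to\tau(\nu_B)/2$. By orthogonal invariance, $\mathbf E\,T_1^TT_1$ is a multiple of $I$. Independence then gives

$$\mathbf E\|T\|_F^2=\mathbf E\|T_1\|_F^2\;\mathbf E\|T_2\|_F^2/(n-k).$$

Finally, $\|T\|_F$ is $O(1)$-Lipschitz in $(U,V)$, so (9) applies. □

The next lemma belongs to the circle of ideas around the single ring theorem. Exponential bounds for the spectral radius in the unitary case appear in [4], and the unitary analogue of (13) in [11]. Part (b) gives the singular value bound that we need in the real case. Part (c) follows the computations of [14, 15].

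**Lemma 3.2** *Let $T$ be a deterministic $k\times k$ matrix with $k\ge3$ and $\|T\|\le K$. Let $O$ be Haar distributed on $O(k)$, and put $N=I-OT$ and $Q=N^TN+t^2I$ with $t>0$.*

*(a) $\mathbf E(\det Q)^{-1/2}\le t^{-2}$.*

*(b) Suppose $\|T\|_F\le\varrho\sqrt k$ with $\varrho<1$. Then $\det N>0$ and $\sigma_{\min}(N)\ge c$ with probability at least $1-Ce^{-ck}$, where $c,C$ depend only on $K$ and $\varrho$.*

*(c) Let $k\to\infty$ and $t\to0$ with $K$ fixed. Suppose that the distribution of the singular values of $T$ converges to $\theta$, where $\int s^2d\theta>1$ and $\int\log s\,d\theta\le0$. Then $k^{-1}\mathbf E\,\mathrm{tr}\,Q^{-1}\to\infty$.*

**Proof.** Let $dy$ be the uniform probability measure on the unit sphere. If $u$ is uniform on the sphere, then $y=Q^{-1/2}u/\|Q^{-1/2}u\|$ has density $(\det Q)^{1/2}(y^TQy)^{-k/2}$. For a deterministic subset $\mathcal S$ of the sphere, put

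$$Y(\mathcal S)=\int_{\mathcal S}(y^TQy)^{-k/2}dy .$$

The integrand is at most $t^{-2}\|y-OTy\|^{2-k}$, and $OTy$ is uniform on the sphere of radius $\|Ty\|$. By Newton's shell theorem, $\mathbf E\|y-OTy\|^{2-k}=\max(1,\|Ty\|)^{2-k}\le1$. Hence

$$\mathbf EY(\mathcal S)\le t^{-2}\int_{\mathcal S}dy .\tag{12}$$

Taking the whole sphere proves (a).

(b) We first bound $\mathbf E\det Q$. For a fixed $k\times k$ matrix $X$,

$$\mathbf E\det(I-OX)^2=\sum_{j=0}^k\binom kj^{-1}e_j(X^TX)\le\sum_{j=0}^k\big(\|X\|_F^2/k\big)^j,\tag{13}$$

where $e_j$ is evaluated at the eigenvalues. To see the equality, take $X$ diagonal and expand in principal minors of $O$. Distinct minors are orthogonal in $L^2$, by sign changes of rows. A minor of order $j$ has mean square $\binom kj^{-1}$, by the Cauchy–Binet formula. The inequality is Maclaurin's.

Put $\vartheta=(1-\varrho)^2/2$, and let $\Gamma$ be an independent matrix with independent $N(0,\vartheta/k)$ entries. The same kind of expansion gives

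$$\mathbf E_\Gamma\det(N-O\Gamma)^2=\sum_jj!\,(\vartheta/k)^j\,e_{k-j}(N^TN).$$

On the other hand, $\det Q=\sum_jt^{2j}e_{k-j}(N^TN)$, and $t^{2j}\le e^{t^2k/\vartheta}j!\,(\vartheta/k)^j$. Applying (13) to $X=T+\Gamma$, we obtain

$$\mathbf E\det Q\le e^{t^2k/\vartheta}\sum_{j=0}^k\mathbf E\big(\|T+\Gamma\|_F^2/k\big)^j\le(k+1)e^{t^2k/\vartheta}.\tag{14}$$

The last step uses $\mathbf E(\chi^2_{k^2})^k\le(2k^2)^k$, which bounds the $L^{2k}$ norm of $\|\Gamma\|_F/\sqrt k$ by $1-\varrho$.

Now let $\mathcal S=\{y:\|Ty\|\ge(1+\varrho)/2\}$. By concentration on the sphere, its measure is at most $2e^{-c_0k}$, with $c_0=c_0(K,\varrho)>0$.

Suppose $\sigma_{\min}(N)\le t$. Let $u_1$ be the component of $u$ along an eigenvector for the least eigenvalue of $Q$. The vector $y$ defined above satisfies

$$\|Ny\|\le\|Q^{1/2}y\|=\|Q^{-1/2}u\|^{-1}\le\sqrt2\,t/|u_1| .$$

Since $\|Ty\|\ge1-\|Ny\|$, we have $y\in\mathcal S$ whenever $|u_1|\ge2\sqrt2\,t/(1-\varrho)$. For small $t$, these two spherical caps have measure at least $ce^{-Ct^2k}$. Thus $\sigma_{\min}(N)\le t$ implies

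$$(\det Q)^{1/2}\,Y(\mathcal S)\ge ce^{-Ct^2k}.$$

By the Cauchy–Schwarz inequality, (12) and (14),

$$\Pr(\sigma_{\min}(N)\le t)^2\le Ce^{Ct^2k}\,\mathbf E(\det Q)^{1/2}\,\mathbf EY(\mathcal S)\le Ct^{-2}\sqrt{k+1}\;e^{(Ct^2-c_0)k},$$

where the constants do not depend on $t$. This is exponentially small for a small fixed $t$.

Apply the bound to $\lambda T$ for $\lambda$ in a grid of mesh $t/(2K)$ in $[0,1]$. Outside an event of exponentially small probability, $\sigma_{\min}(I-\lambda OT)\ge t/2$ for all $\lambda\in[0,1]$. By continuity, the determinant is then positive.

(c) We use two results of free probability. First, by asymptotic freeness of Haar orthogonal matrices [7] and by [14, Proposition 3.5], the mean symmetrized singular value distribution of $N$ converges to

$$\chi=\tilde\theta\boxplus\tfrac12(\delta_1+\delta_{-1}),$$

where $\tilde\theta$ is the symmetrization of $\theta$. Second, the subordination theorem [3] on the imaginary axis gives, for each $\eta>0$, numbers $u,v\ge\eta$ with

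$$g:=\int\frac{\eta\,d\chi}{s^2+\eta^2}=\int\frac{u\,d\theta}{s^2+u^2}=\frac v{1+v^2},\qquad u+v=\eta+\frac1g .$$

In particular, $u=\eta+1/v$. Since $\mathrm{tr}\,Q^{-1}$ decreases in $t$, it suffices to show $\int s^{-2}d\chi=\infty$. Otherwise $g\to0$ as $\eta\to0$, and along a subsequence one of two cases occurs.

Case 1: $v\to\infty$. Then $u\to0$ and $\int(s^2+u^2)^{-1}d\theta=g/u\le1$, so $\int s^{-2}d\theta\le1$. But $s^{-2}\ge1-2\log s$, with equality only at $s=1$. Hence $\theta=\delta_1$, contrary to $\int s^2d\theta>1$.

Case 2: $v\to0$. Then $u\to\infty$ and

$$\int\frac{u^2s^2}{s^2+u^2}\,d\theta=u^2(1-ug)=u^2g\,(v-\eta)\le(uv)^2\to1 .$$

So $\int s^2d\theta\le1$, again a contradiction. □

**Proof of Theorem 3.1.** We first verify (H4), whatever the spectra. Let $K$ bound $\|T\|$, and let $t\le1/2$. If $I-OT$ has more than $\delta n$ singular values below $t$, then $(\det Q)^{1/2}\le(2t)^{\delta n}(2+K)^n$. For small $t$ and large $n$, Lemma 3.2(a) and Markov's inequality bound the probability of this by $t^{-2}4^{-n}$. A union bound over $J$ and (10) give (H4).

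(a) Choose $\varrho<1$ with $\varrho^2>\tau(\nu_A)\tau(\nu_B)$. Lemma 3.1 holds along every admissible sequence. Hence, for large $n$, the conditional mean of $\|T\|_F/\sqrt k$ stays below $\varrho$ by a fixed amount whenever the two spectral distributions and $k/n$ lie in a suitable neighborhood of $(\nu_A,\nu_B,1/2)$. For $J=\mathbf J$ they do so w.o.p.

By (9), $\|T\|_F\le\varrho\sqrt k$ w.o.p. Lemma 3.2(b) and (10) now give (H3), and Theorem 2.2 applies.

Given the spectra, $\det G_J$ is an analytic function of $(U,V)$ that is nonzero at the identity. So all bases are almost surely nonsingular. By (H1) and Theorem 2.1(a), solvability for all constant terms fails with probability at most

$$\mathbf E\,\iota\le2n\Pr(\det G_{\mathbf J}<0),$$

which is exponentially small.

(b) We claim that for each $K_0$ there are $t>0$ and a neighborhood of $(\nu_A,\nu_B,1/2)$ on which, for large $n$, the conditional mean of

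$$f=n^{-1}\mathrm{tr}\,(G_JG_J^T+t^2I)^{-1}$$

exceeds $K_0$. Otherwise this mean stays bounded along an admissible sequence with $t\to0$. By (10), so does $k^{-1}\mathbf E\,\mathrm{tr}\,Q^{-1}$, where $Q$ is formed from $T$ and an independent $O$.

By Markov's inequality and Lemma 3.1, applied to both diagonal blocks of $A$ and $B$, we can select realizations of $(A,B)$ such that $k^{-1}\mathbf E_O\,\mathrm{tr}\,Q^{-1}$ is bounded and

$$\frac{\|T\|_F^2}k\to\tau(\nu_A)\tau(\nu_B),\qquad\frac{\det A_{22}\det B_{11}}{\det A_{11}\det B_{22}}=e^{o(n)}.$$

Pass to a subsequence along which the singular value distribution of $T$ converges to some $\theta$. Then $\int s^2d\theta>1$. Positive definiteness of $A$ and $B$ gives

$$T=A_{11}^{-1/2}\,X_1\,A_{22}^{1/2}\,B_{22}^{-1/2}\,X_2\,B_{11}^{1/2},\qquad\|X_1\|,\|X_2\|\le1 .$$

The product of the $j$ largest singular values is submultiplicative. For $j=\lfloor(1-\epsilon)k\rfloor$, this product for $T$ is therefore at most $e^{C\epsilon n+o(n)}$. If $\theta$ has no atom at $0$, letting $n\to\infty$ and then $\epsilon\to0$ gives $\int\log s\,d\theta\le0$. If it has one, the integral is $-\infty$. This contradicts Lemma 3.2(c) and proves the claim.

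Take $K_0=1+4L^2(R^2+1)$ and the corresponding $t$. Since $f$ is $O(n^{-1/2})$-Lipschitz in $(U,V)$, (9) gives $f\ge K_0-1$ w.o.p. for $J=\mathbf J$. Consider the invariant family

$$\mathcal B=\big\{J:\ g_J^T(G_JG_J^T+t^2I)^{-1}g_J\le(R^2+1)n\big\}.$$

Given $(A,B)$, this quadratic form has mean at least $L^{-2}nf$. Its square root is an $(L/t)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration shows that $\mathbf J\notin\mathcal B$ w.o.p.

By Lemma 2.3 and (H4), there is $\rho\in(0,t]$ such that w.o.p. no member of $\mathcal B$ is active at a point with $\|r(x)\|\le\rho\sqrt n$. However,

$$g_J^T(G_JG_J^T+t^2I)^{-1}g_J=\min_y\big(\|y\|^2+t^{-2}\|G_Jy+g_J\|^2\big).$$

So if $\|x\|\le R\sqrt n$ and $\|r(x)\|\le\rho\sqrt n$, every set active at $x$ belongs to $\mathcal B$. Hence w.o.p. no such $x$ exists, and (5) completes the proof. □

**Corollary 3.1** *Suppose that, for each of $\nu_A$ and $\nu_B$, the ratio of the endpoints of the support is less than $7+4\sqrt3$. Then Theorem 3.1(a) applies. No larger constant has this property.*

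**Proof.** Let $\kappa$ be this ratio for $\nu$. The variable $(\lambda-\omega)/(\lambda+\omega)=\tanh(\frac12\log(\lambda/\omega))$ has mean zero. It lies in $[-\tanh u,\tanh v]$, where $u,v\ge0$ and $u+v=\frac12\log\kappa$. Since $\tanh$ is log-concave,

$$m\le\tanh u\tanh v\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad\text{so}\qquad\tau(\nu)\le\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}.$$

Equality holds for $\nu=\frac12(\delta_1+\delta_\kappa)$. The last bound increases with $\kappa$ and equals $1$ at $\kappa=7+4\sqrt3$. Apply both parts of Theorem 3.1. □

For least squares functions, the limiting condition number may be arbitrarily large.

**Corollary 3.2** *Let $X_1,X_2$ be independent $N\times n$ matrices with independent centered Gaussian entries of variance $1/N$. Let $\xi_1,\xi_2$ be independent standard Gaussian vectors, independent of $X_1,X_2$. Let $E$ and $F$ be the gradients of $\frac12\|X_1x-\xi_1\|^2$ and $\frac12\|X_2x-\xi_2\|^2$. If $n/N\to\zeta\in(0,1)$, the conclusions of Theorem 3.1(a) hold.*

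**Proof.** Here $A=X_1^TX_1$ and $B=X_2^TX_2$. Given these matrices, $a$ and $b$ are independent centered Gaussian vectors with covariances $A$ and $B$.

The eigenvalues lie w.o.p. in $[(1-\sqrt\zeta)^2/2,\,5]$ by [9]. Their distribution converges w.o.p. to the Marchenko–Pastur law $\nu$ by [13]. After conditioning on the first event, all assumptions of this section hold.

The function $g(\omega)=\int(\lambda+\omega)^{-1}d\nu$ satisfies $\zeta\omega g^2+(1-\zeta+\omega)g=1$. The condition $\omega g=1/2$ of (1) gives $\omega=1-\zeta/2$. Differentiating the equation gives $(1+m)/4=-\omega^2g'(\omega)=1/(4-\zeta)$. Hence $\tau(\nu)=\zeta/(2-\zeta)<1$. □

Two observations separate these results from the classical sufficient conditions.

First, in Corollary 3.2 the matrix $BA^{-1}$ is not positive semidefinite when $\zeta$ is close to $1$, with probability tending to one. Indeed, let $W=AB+BA$, and let $v$ be a unit eigenvector for the least eigenvalue of $A$. Then $v^TWv=O((1-\sqrt\zeta)^2)$ and $\|BAv\|=O((1-\sqrt\zeta)^2)$. The component of $Bv$ orthogonal to $v$ has uniform direction and squared length tending to $\zeta$, so $\|ABv\|^2\ge\zeta-o(1)$. This violates the inequality $\|Wv\|^2\le\|W\|\,v^TWv$, which holds for positive semidefinite $W$.

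Second, (H1)–(H3) do not imply the $P$-property. Take $A=I$ and $B=I+\sigma O$, with $O$ Haar distributed on $O(n)$, $1<\sigma<\sqrt2$, and standard Gaussian $a,b$. Since $\|O_{22}\|_F^2/(n-k)$ concentrates at $1/2$, Lemma 3.2(b) applied to $-\sigma O_{22}$ gives (H3). Yet whenever $\det O=-1$, the matrix $B$ has the negative eigenvalue $1-\sigma$, and hence a negative principal minor.

## 4 Conclusion

For affine problems satisfying (H1) and (H2), a positively oriented and well conditioned typical basis suffices for unique solvability. It also suffices for solving the problem by implicit Lagrangians in a number of steps independent of the dimension. For symmetric positive definite Jacobians in independent random positions, this holds when $\tau(\nu_A)\tau(\nu_B)<1$. When the product exceeds $1$, no approximate solution of norm $O(\sqrt n)$ exists.

We have not excluded stationary points above the level $cn$ in the first regime, nor solutions of norm much larger than $\sqrt n$ in the second. The critical case and the extension to nonlinear $E$ and $F$ are also left open.
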